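\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Latent Factor Analysis of Gaussian Distributions under Arbitrary Tree Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hasan, Wei and Moharrer solved Constrained Minimum Trace Factor Analysis (CMTFA) for the correlation matrix of a latent star with $n$ leaves, and found that the solution has rank $1$ or $n-1$. We solve CMTFA for every Gaussian latent tree, allowing unequal variances and observed interior nodes. A system of scalar piecewise linear equations divides the nodes into dominant and non-dominant ones. The optimal noise variances are signed sums of conditional covariances given the non-dominant nodes. The optimal rank is $n-c+b$, where $c$ counts the components of the dominant set and $b$ counts the non-dominant latent nodes adjacent to it. The solution can be evaluated exactly in $O(N^3)$ operations on a tree with $N$ nodes. For correlation matrices observed at the leaves, we also determine exactly which ranks occur on each topology.
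\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
Factor analysis splits a covariance matrix $\Sigma_x$ into a diagonal noise part $D$ and a common part $\Sigma_x-D$, whose rank is the number of factors. Minimum Trace Factor Analysis (MTFA) \cite{led} selects the positive semidefinite common part of least trace. Its constrained version CMTFA \cite{bw,ds} requires in addition that $D\succeq0$. Both are semidefinite programs and can be solved numerically. A numerical solution, however, does not explain how the number of factors depends on the model behind $\Sigma_x$. We study this dependence for Gaussian latent trees \cite{zw}.

Most of the earlier work concerns exact recovery. Ledermann \cite{led} characterized the one-factor models that MTFA recovers: no loading may exceed, in absolute value, the sum of the others. Delorme and Poljak \cite{dp} found an equivalent result. Saunderson, Chandrasekaran, Parrilo and Willsky \cite{scpw} showed that recovery depends only on the column space of the common part, and that coherence below $1/2$ suffices. For a tree observed at its leaves, this space is spanned by the disjointly supported loading vectors of the clusters of sibling leaves. Recovery can therefore be tested cluster by cluster with known results. The same authors \cite{scpw2} gave recovery conditions for a different semidefinite program designed for trees. None of these results describes the CMTFA solution once recovery fails.

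The closest work is that of Hasan, Wei and Moharrer \cite{hwm}. For a latent star with unit variances they also settled the case of failure: the solution is then an explicit matrix of rank $n-1$. They obtained the same two ranks for Constrained Minimum Determinant Factor Analysis (CMDFA) in \cite{hwm2}. General latent trees were left open in \cite{hwm}, and we know of no later solution. The difficulty is that clusters interact. A failing cluster can alter the solution on a cluster that passes the test, and it can restore the true noise variances on another failing cluster (Section \ref{sec:num}).

This paper contributes the following.
\begin{itemize}
\item The CMTFA solution and its rank for every Gaussian latent tree and all parameter values, including those for which the constraint $D\succeq0$ is binding (Theorem \ref{main}).
\item An exact evaluation of the solution in $O(N^3)$ arithmetic operations and comparisons (Theorem \ref{alg}).
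\item For each topology observed at its leaves with unit variances, the complete list of attainable ranks (Theorem \ref{ranks}). For a star this list is $\{1,n-1\}$. The CMDFA rank belongs to the same list (Corollary \ref{det}).
\end{itemize}

Sections II and III fix the notation and the problem. Section IV extends dominance from stars to trees, and Section V proves the main theorem. Section VI shows how to evaluate it, Section VII gives examples, Section VIII finds the attainable ranks, and Section IX concludes.

\section{Definitions and Notations}
We write $A'$ for the transpose of a matrix, $\mathcal N(A)$ for its null space, and $A_{SS}$ for its principal submatrix on an index set $S$. We put $a_+=\max(a,0)$.

As in \cite{hwm}, a nonnegative vector is \textit{dominant} if one entry exceeds the sum of the others, and \textit{non-dominant} otherwise. We use the elementary fact that the entries of a non-dominant vector are the side lengths of a closed, possibly degenerate, planar polygon.

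In a tree with node set $V$, $u\sim v$ means that $u$ and $v$ are adjacent, and $n_v$ is the degree of $v$. The components of a set of nodes are those of the subgraph it induces. When a root $r$ has been chosen, $\bar v$ is the parent of $v$, and $V_v$ consists of $v$ and its descendants.

\section{Formulation of the Problem}
Consider a tree with $N=|V|\ge2$ nodes and edge weights $0<|\rho_{uv}|<1$. Let $(W_v)_{v\in V}$ be centered Gaussian with covariance $C$, where $C_{vv}=1$ and $C_{uv}$ is the product of the weights on the path from $u$ to $v$. A set $O$ of $n$ nodes, which includes all leaves, is \textit{observed}. The other nodes are \textit{latent}. The observables are $X_i=s_iW_i$ with $s_i>0$, so that
\begin{equation}
(\Sigma_x)_{ij}=s_is_jC_{ij},\qquad i,j\in O.
\end{equation}
For latent $v$ we put $s_v=0$. The model of \cite{hwm} is a star with a latent center and all $s_i=1$.

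CMTFA minimizes $\Tr(\Sigma_x-D)$ over diagonal $D$ with $0\preceq D\preceq\Sigma_x$. With $D_{ii}=s_i^2d_i$, it becomes
\begin{equation}\label{prob}
\max\Big\{\sum_{i\in O}s_i^2d_i:\ d\ge0,\ C_{OO}-\diag(d)\succeq0\Big\}.
\end{equation}
Replacing some $W_v$ by $-W_v$ changes neither the feasible matrices $D$ nor the rank of $\Sigma_x-D$. On a tree such changes can make all weights positive, so we assume $0<\rho_{uv}<1$.

We need two standard facts. First, with $k_{uv}=\rho_{uv}/(1-\rho_{uv}^2)$, the matrix $K=C^{-1}$ acts by
\begin{equation}\label{K}
(Kh)_v=h_v-\sum_{u\sim v}k_{uv}(h_u-\rho_{uv}h_v).
\end{equation}
Second, choose a root $r$ and put $\rho_v=\rho_{v\bar v}$, $\rho_r=0$. For $t\in\R^V$ define $g_v=t_v+\sum_{u:\bar u=v}\rho_ug_u$. The innovations $W_v-\rho_vW_{\bar v}$ are independent with variances $1-\rho_v^2$, so
\begin{equation}\label{innov}
t'Ct=\sum_{v\in V}(1-\rho_v^2)g_v^2,\qquad (Ct)_r=g_r .
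\end{equation}

Optimality will be certified by the sufficient part of the criterion of Della Riccia and Shapiro \cite{ds}. We include its short proof.

\begin{lem}\label{cert}
Let $d$ be feasible in \eqref{prob} and let $T$ satisfy $(C_{OO}-\diag(d))T=0$. Suppose the rows of $T$ obey $\|T_i\|\ge s_i$, with equality whenever $d_i>0$. Then $d$ is the unique solution of \eqref{prob}.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{cert}}]
For any feasible $\tilde d$,
\[
\sum_i s_i^2\tilde d_i\le\sum_i\|T_i\|^2\tilde d_i\le\Tr(T'C_{OO}T)=\sum_i s_i^2d_i .
\]
Equality forces $(C_{OO}-\diag(\tilde d))T=0$. Then $(d_i-\tilde d_i)T_i=0$ for all $i$, and $\tilde d=d$.
\end{proof}

\section{Dominance on a Tree}
At the center of a star, dominance is tested on the edge weights. In a tree the weights must be replaced by effective values that depend on the whole model.

To each ordered pair of adjacent nodes attach a \textit{load} $x_{uv}\ge0$, sent from $u$ to $v$. The \textit{excess} of a node is
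\begin{equation}\label{eta}
\eta_v=\begin{cases}
\big(s_v-\sum_{u\sim v}x_{uv}\big)_+,& v\in O,\\[2pt]
\big(2\max_{u\sim v}x_{uv}-\sum_{u\sim v}x_{uv}\big)_+,& v\notin O.
\end{cases}
\end{equation}
We call $v$ \textit{dominant} if $\eta_v>0$. Thus a latent node is dominant exactly when its vector of incoming loads is. In that case it \textit{points to} the unique neighbor sending the largest load. No other node points anywhere.

Put $\sigma_{vu}=1$ if $v$ points to $u$ and $\sigma_{vu}=-1$ otherwise, and let $y_{vu}=\sigma_{vu}\eta_v$. At each dominant node,
\begin{equation}\label{lin}
\eta_v=s_v+\sum_{u\sim v}\sigma_{vu}x_{uv}.
\end{equation}
The \textit{balance equations at $v$} are
\begin{equation}\label{bal}
x_{vu}=\rho_{uv}(x_{uv}-y_{vu}),\qquad u\sim v .
\end{equation}
The two equations belonging to one edge give
\begin{equation}\label{edge}
x_{uv}=-k_{uv}(y_{uv}+\rho_{uv}y_{vu}).
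\end{equation}

We will use a rooted form of these relations. Give the root $r$ a fictitious parent $\bar r$, with $x_{\bar rr}=y_{\bar rr}=0$, $\sigma_{r\bar r}=-1$ and $y_{r\bar r}=-\eta_r$. Let $\partial v$ consist of $\bar v$ and the children of $v$. Define
\[
z_v=x_{\bar vv}-y_{v\bar v}.
\]
Then $z_r=\eta_r$. The balance equations give $x_{v\bar v}=\rho_vz_v$ for $v\ne r$, and, for all $v$,
\begin{equation}\label{z}
(1-\rho_v^2)z_v=-y_{v\bar v}-\rho_vy_{\bar vv}.
\end{equation}

Let $\ell^v\ge0$ be the vector indexed by $\partial v$ with $\ell^v_{\bar v}=z_v$, and with $\ell^v_u=x_{uv}=\rho_uz_u$ for the children $u$. By \eqref{lin},
\begin{equation}\label{tight}
s_v+\sum_{u\in\partial v}\sigma_{vu}\ell^v_u=0\quad\text{if $v$ is dominant.}
\end{equation}
If $v$ is not dominant, $\ell^v$ is its vector of incoming loads. In both cases,
\begin{equation}\label{feas}
\begin{cases}
\sum_u\ell^v_u\ge s_v,& v\in O,\\
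\ell^v\text{ is non-dominant},& v\notin O.
\end{cases}
\end{equation}

The next lemma compares two solutions on a subtree.

\begin{lem}\label{mono}
Let $x$ and $\tilde x$ be loads on the edges meeting $V_w$, both satisfying \eqref{bal} at all nodes of $V_w$. If $w\ne r$, define $y_{\bar ww}$ by $x_{\bar ww}=\rho_w(x_{w\bar w}-y_{\bar ww})$, and likewise $\tilde y_{\bar ww}$. With $\Delta z=z-\tilde z$ and $\Delta y=y-\tilde y$,
\[
\sum_{v\in V_w}(1-\rho_v^2)(\Delta z_v)^2\le-\rho_w\,\Delta z_w\,\Delta y_{\bar ww}.
\]
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{mono}}]
For $v\in V_w$, apply \eqref{tight} to $\ell^v$ and \eqref{feas} to $\tilde\ell^v$. This gives
\[
\sum_{u\in\partial v}y_{vu}(\tilde\ell^v_u-\ell^v_u)
=\eta_v\Big(s_v+\sum_{u\in\partial v}\sigma_{vu}\tilde\ell^v_u\Big)\le0 .
\]
Exchanging $x$ and $\tilde x$ and adding, we get $\sum_u\Delta y_{vu}\Delta\ell^v_u\ge0$. The sum of these inequalities over $V_w$ is
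\[
\sum_{v\in V_w}\Delta z_v(\Delta y_{v\bar v}+\rho_v\Delta y_{\bar vv})
\ge\rho_w\Delta z_w\Delta y_{\bar ww}.
\]
Now substitute \eqref{z}.
\end{proof}

\begin{thm}\label{exist}
Exactly one system of loads satisfies the balance equations at all nodes. It obeys $x_{vu}\le\rho_{uv}\max_is_i$.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{exist}}]
The right side of \eqref{bal} is continuous in $x$, because for latent $v$
\[
y_{vu}=2\Big(x_{uv}-\sum_{w\sim v,\,w\ne u}x_{wv}\Big)_+-\eta_v .
\]
By \eqref{eta}, $0\le x_{uv}-y_{vu}\le\max(s_v,\max_wx_{wv})$. Hence the right side of \eqref{bal} maps the cube $0\le x\le\max_is_i$ into itself. Brouwer's theorem gives a solution, which satisfies the stated bound.

By Lemma \ref{mono} with $w=r$, any two solutions have the same $z$, and so the same loads directed toward $r$. Since $r$ is arbitrary, they coincide.
\end{proof}

From now on $x$ is this solution, unless stated otherwise, and $S$ is its set of dominant nodes.

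\begin{lem}\label{struct}
The following statements hold.
\begin{enumerate}
\item[(a)] If $v\in S$, then $x_{uv}>0$ and $x_{vu}>0$ for all $u\sim v$.
\item[(b)] Every component of $S$ contains an observed node.
\item[(c)] If $v\notin S$, then $x_{uv}=k_{uv}\eta_u$ for all $u\sim v$.
\item[(d)] No latent node outside $S$ has exactly one neighbor in $S$.
\item[(e)] If $s_i=1$ for all $i\in O$, then every leaf $i$ is in $S$ and sends the load $\rho_{iv}$ to its neighbor $v$.
\end{enumerate}
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{struct}}]
Suppose $x_{uv}=0<x_{vu}$ on some edge. By \eqref{bal} at $u$, $y_{uv}=x_{vu}>0$. So $u$ is latent, points to $v$, and receives zero from its other neighbors. It has such a neighbor $w$, because leaves are observed, and $x_{wu}=0<\rho_{uw}\eta_u=x_{uw}$. Repeating the argument produces an infinite path, which is impossible. Thus the two loads on an edge vanish together, and if they do, \eqref{bal} gives $\eta_u=\eta_v=0$. This proves (a).

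If $u$ points to $v$, then \eqref{edge} and $x_{uv}\ge0$ force $y_{vu}<0$. So $v\in S$, and $v$ does not point back to $u$. Following the pointers therefore leads within $S$ to an observed node, which proves (b). It also follows that no node points to a node outside $S$, so \eqref{edge} gives (c).

A vector with exactly one positive entry is dominant, so (c) implies (d). In (e), Theorem \ref{exist} gives $\eta_i=1-x_{vi}>0$, and then \eqref{bal} gives $x_{iv}=\rho_{iv}$.
\end{proof}

\section{CMTFA Tree Case}
Our candidate for the solution of \eqref{prob} is
\[
d_i=\eta_i/s_i,\qquad L=C_{OO}-\diag(d).
\]
We first prove that it is feasible and then find the null space of $L$. Vectors $t\in\R^O$ are extended by zero to the latent nodes.

\begin{lem}\label{psd}
The matrix $L$ is positive semidefinite.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{psd}}]
Choose any root, and let $g$ be associated with $t\in\R^O$ as in \eqref{innov}. Put $f^v_{\bar v}=-g_v$, and $f^v_u=\rho_ug_u$ for the children $u$ of $v$. Then
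\begin{equation}\label{flow}
t_v+\sum_{u\in\partial v}f^v_u=0 .
\end{equation}
For $v\in S$, all entries of $\ell^v$ are positive, by Lemma \ref{struct}(a) and $z_r=\eta_r$. So we may define
\[
Q_v=-\frac{t_v^2}{s_v}-\sum_{u\in\partial v}\sigma_{vu}\frac{(f^v_u)^2}{\ell^v_u},
\]
where the first term is omitted if $v$ is latent. We claim that
\begin{equation}\label{sos}
t'Lt=\sum_{v:\,z_v=0}(1-\rho_v^2)g_v^2+\sum_{v\in S}\eta_vQ_v .
\end{equation}
Consider the last sum. If $z_v>0$, the coefficient of $g_v^2$ in it is $(-y_{v\bar v}-\rho_vy_{\bar vv})/z_v$, which equals $1-\rho_v^2$ by \eqref{z}. If $z_v=0$, neither $v$ nor $\bar v$ is in $S$, and $g_v^2$ does not occur. The remaining terms add up to $-\sum_id_it_i^2$. So \eqref{sos} follows from \eqref{innov}.

Let $J=\{u\in\partial v:\sigma_{vu}=-1\}$. For observed and latent $v\in S$ alike, \eqref{tight} and \eqref{flow} give
\[
Q_v=\sum_{u\in J}\frac{(f^v_u)^2}{\ell^v_u}-\frac{(\sum_{u\in J}f^v_u)^2}{\sum_{u\in J}\ell^v_u}.
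\]
This is nonnegative by the Cauchy--Schwarz inequality.
\end{proof}

The equality case of the last step shows that, if $Q_v=0$, there is a number $\theta_v$ with
\begin{equation}\label{eq}
f^v_u=\sigma_{vu}\theta_v\ell^v_u,\qquad u\in\partial v .
\end{equation}

Choose signs $\varepsilon_v\in\{\pm1\}$, $v\in S$, such that
\begin{equation}\label{signs}
\varepsilon_u\varepsilon_v=-\sigma_{uv}\sigma_{vu}\quad\text{for adjacent }u,v\in S.
\end{equation}
In words, two adjacent dominant nodes have the same sign exactly when one points to the other. Since $S$ induces a forest, such signs exist and are unique up to one flip per component.

\begin{lem}\label{null}
The map $t\mapsto h=Ct$ is an isomorphism from $\mathcal N(L)$ onto the space of vectors $h\in\R^V$ such that
\begin{enumerate}
\item[(H1)] $h_v=0$ for $v\notin S$, and on each component $P$ of $S$ we have $h_v=\varepsilon_v\eta_v\phi_P$ for some number $\phi_P$;
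\item[(H2)] $\sum_{u\sim v}k_{uv}h_u=0$ for every latent $v\notin S$.
\end{enumerate}
Moreover, (H1) alone implies $(Kh)_v=s_v\varepsilon_v\phi_P$ for $v\in P$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{null}}]
Suppose $v\in S$, $h_v=\theta_v\eta_v$ and $u\sim v$. By \eqref{edge}, the relation
\begin{equation}\label{msg}
k_{uv}(h_u-\rho_{uv}h_v)=\sigma_{vu}\theta_vx_{uv}
\end{equation}
is equivalent to
\begin{equation}\label{msg2}
h_u=-\sigma_{vu}\sigma_{uv}\theta_v\eta_u .
\end{equation}

Let $Lt=0$ and $h=Ct$. Take any node $v$ as the root, so that $g_v=h_v$ and $z_v=\eta_v$. Every term of \eqref{sos} vanishes. If $v\notin S$, this gives $h_v=0$. If $v\in S$, then \eqref{eq} at the fictitious parent gives $h_v=\theta_v\eta_v$. For a child $u$ we have $h_u=g_u+\rho_u(h_v-\rho_ug_u)$, and hence $f^v_u=k_{uv}(h_u-\rho_{uv}h_v)$. So \eqref{eq} gives \eqref{msg} and therefore \eqref{msg2}. In view of \eqref{signs}, this proves (H1). Condition (H2) then just says that $(Kh)_v=t_v=0$.

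Conversely, let $h$ satisfy (H1), and put $t=Kh$ and $\theta_v=\varepsilon_v\phi_P$ for $v\in P$. Then \eqref{msg2} holds, and so does \eqref{msg}. By \eqref{K} and \eqref{lin},
\[
t_v=\theta_v\Big(\eta_v-\sum_{u\sim v}\sigma_{vu}x_{uv}\Big)=s_v\theta_v,\qquad v\in S .
\]
If (H2) also holds, $t$ vanishes at all latent nodes. Finally, $(Lt)_i=h_i-d_it_i=0$, both for $i\in O\cap S$ and for $i\in O\setminus S$.
\end{proof}

We can now prove the main result. Let $c(S)$ be the number of components of $S$, and let $b(S)$ be the number of latent nodes outside $S$ that have a neighbor in $S$.

\begin{thm}\label{main}
For every Gaussian latent tree, the unique CMTFA solution is given by $D^*_{ii}=s_i\eta_i$. Explicitly, $D^*_{ii}=0$ for $i\in O\setminus S$, and for $i\in O\cap S$
\begin{equation}\label{closed}
D^*_{ii}=\sum_{j\in O\cap S}\varepsilon_i\varepsilon_j\Cov\big(X_i,X_j\mid W_v,\ v\notin S\big).
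\end{equation}
The number of factors is
\begin{equation}\label{rank}
\rank(\Sigma_x-D^*)=n-c(S)+b(S).
\end{equation}
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $F$ be the bipartite graph whose vertices are the components of $S$ and the nodes outside $S$, with adjacency inherited from the tree. It is a forest, and the neighbors in $S$ of a node $v\notin S$ lie in distinct components.

\textit{Optimality.} We choose unit vectors $\phi_P\in\R^2$, one per component. Write $\theta_u=\varepsilon_u\phi_P$ for $u\in P$, and
\[
\omega_v=\sum_{u\in S,\ u\sim v}x_{uv}\theta_u,\qquad v\notin S .
\]
We require $\omega_v=0$ if $v$ is latent, and $\|\omega_v\|\ge s_v$ if $v$ is observed.

Each requirement can be met on its own. By Lemma \ref{struct}(c), the sum contains all nonzero loads entering $v$. If $v$ is latent, these loads are non-dominant and close up into a polygon. If $v$ is observed, they add up to at least $s_v$, and we take the $\theta_u$ equal.

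Each requirement is also invariant under a common rotation of the vectors involved. Traverse each tree of $F$ outward from one vertex. When a node $v\notin S$ is reached, at most one adjacent component has been assigned a vector. Rotate the solution for $v$ to agree with that vector, and use it to assign the others. In this way all requirements are met together.

Put $h_v=\eta_v\theta_v$ on $S$ and $h_v=0$ elsewhere. By Lemma \ref{struct}(c), $\sum_{u\sim v}k_{uv}h_u=\omega_v$ for $v\notin S$. So both coordinates of $h$ satisfy (H1) and (H2). Let $T$ have the rows $T_i=(Kh)_i$, $i\in O$. By Lemma \ref{null}, $LT=0$ and $T_i=s_i\theta_i$ for $i\in S$. For $i\notin S$ we have $T_i=-\omega_i$ and $d_i=0$. Lemmas \ref{cert} and \ref{psd} now show that $d$ is the unique solution.

\textit{Closed form.} The last assertion of Lemma \ref{null}, with all $\phi_P=1$, says that $K_{SS}$ maps $(\varepsilon_v\eta_v)_{v\in S}$ to $(\varepsilon_vs_v)_{v\in S}$. The inverse of $K_{SS}$ is the conditional covariance of $(W_v)_{v\in S}$ given the other nodes. This proves \eqref{closed}.

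\textit{Rank.} The solutions of (H1) form a space of dimension $c(S)$ with coordinates $\phi_P$. On this space (H2) consists of $b(S)$ nontrivial equations. The equation at $v$ has nonzero coefficients exactly at the components adjacent to $v$, and there are at least two of those by Lemma \ref{struct}(d).

Suppose a nontrivial linear combination of these equations vanished. Each component occurring in one of the equations used would then occur in at least two. These equations and components would span a subgraph of $F$ of minimum degree at least two, which a forest does not have. So the equations are independent, and $\dim\mathcal N(L)=c(S)-b(S)$ by Lemma \ref{null}.
\end{proof}

\subsubsection*{The Star Case}
Take a star with latent center $0$, weights $\alpha_i$ and unit variances. By Lemma \ref{struct}(e), $x_{i0}=|\alpha_i|$, and so
\[
(\Sigma_x-D^*)_{ii}=x_{0i}=|\alpha_i|(|\alpha_i|-y_{0i}).
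\]
If the center is not dominant, then $c(S)=n$ and $b(S)=1$, and the rank is $1$. If it is dominant, then $c(S)=1$ and $b(S)=0$, and the rank is $n-1$. These are the two solutions of \cite{hwm}.

\section{Finding the Dominant Nodes}
To apply Theorem \ref{main} we need the solution of the balance equations. There can be exponentially many patterns of pointers, but no search over them is required. We reduce each latent node to two possible directions and then decide one sign at a time. The second step is in the spirit of the parametric pivoting of Pang and Chandrasekaran \cite{pc} and the signed elimination of Radons \cite{rad}.

Root the tree at an observed node $r$. For $w\ne r$, the \textit{free problem at $w$} consists of the balance equations on $V_w$ together with $x_{\bar ww}=\rho_wx_{w\bar w}$, that is, $y_{\bar ww}=0$. It has a solution by the fixed point argument of Theorem \ref{exist}. The load $\beta_w=x_{w\bar w}$ in this problem is unique by Lemma \ref{mono}. The free problem at $r$ is the full system. For latent $v$, let $v^+$ be a child with the largest $\beta$.

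\begin{lem}\label{two}
In a solution of the free problem at $w$, a latent node $v\in V_w$ can point only to $\bar v$ or to $v^+$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{two}}]
For a child $u$ of $v$, compare the given solution with a solution of the free problem at $u$. Lemma \ref{mono} gives $(x_{uv}-\beta_u)y_{vu}\le0$. If $v$ points to a child $u$, it follows that $\beta_u\ge x_{uv}>x_{u'v}\ge\beta_{u'}$ for every other child $u'$.
\end{proof}

\begin{thm}\label{alg}
Given the tree, its weights and the $s_i$, the set $S$, the matrix $D^*$ and the rank \eqref{rank} can be computed exactly with $O(N^3)$ arithmetic operations $+,-,\times,\div$ and comparisons. In particular, $D^*$ is rational whenever these data are.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{alg}}]
We solve the free problems from the leaves upward. It suffices to solve the one at $w$ in $O(N^2)$ operations, given $v^+$ for all latent $v\in V_w$. Let $x^*,\eta^*,y^*$ belong to a solution. By \eqref{edge}, it is enough to find $y^*$.

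\textit{A norm.} Let $\delta=C\mathbf1$. Then $K\delta=\mathbf1$, and $\delta_u\ge\rho_{uv}\delta_v$ for $u\sim v$, since $C_{uj}\ge\rho_{uv}C_{vj}$ for all $j$. For a set $A$ of neighbors of $v$, put $\kappa_{v,A}=1+\sum_{u\in A}k_{uv}\rho_{uv}$. By \eqref{K},
\begin{equation}\label{dd}
\kappa_{v,A}\delta_v-\sum_{u\in A}k_{uv}\delta_u\ge(K\delta)_v=1 .
\end{equation}
In this proof $y=(y_{vu})$, $v\in V_w$, $u\sim v$, denotes an arbitrary real array, extended by $y_{\bar ww}=0$. Its norm is $\|y\|=\max|y_{vu}|/\delta_v$.

\textit{Types.} Each node has a type $2$, $1$ or $0$, which records what is known about it, and an affine function $G_v(y)$. Latent nodes start with type $2$ and observed nodes with type $1$.

For a node of type $2$, put $a=\bar v$, $b=v^+$, $\kappa=\kappa_{v,\{a,b\}}$ and
\[
G_v(y)=(k_{bv}y_{bv}-k_{av}y_{av})/\kappa .
\]
Lemma \ref{two} gives $y^*_{vb}=-y^*_{va}$, so by \eqref{edge}
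\[
x^*_{av}-x^*_{bv}=\kappa G_v(y^*)-(\kappa-1)y^*_{va}.
\]
The left side is at least $y^*_{va}$ if $v$ points to $a$, and at most $y^*_{va}$ if $v$ points to $b$. Therefore
\begin{equation}\label{between}
y^*_{va}\text{ lies between }0\text{ and }G_v(y^*).
\end{equation}

For a node of type $1$ or $0$, we know signs $\tau_{vu}$ with $y^*_{vu}=\tau_{vu}\eta^*_v$. They equal $-1$, except that at a latent node $\tau_{vu}=1$ for the one neighbor to which $v$ may still point. Put
\[
G_v(y)=\Big(s_v-\sum_{u\sim v}\tau_{vu}k_{uv}y_{uv}\Big)\Big/K_{vv}.
\]
We have $\eta^*_v=(s_v+\sum_u\tau_{vu}x^*_{uv})_+$. By \eqref{edge}, the expression in parentheses equals $K_{vv}G_v(y^*)-(K_{vv}-1)\eta_v^*$. Hence
\begin{equation}\label{plus}
\eta^*_v=(G_v(y^*))_+ .
\end{equation}
Type $0$ means that $G_v(y^*)>0$ is known as well.

By \eqref{dd}, there is a $q<1$ such that for all types
\begin{equation}\label{contr}
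|G_v(y)-G_v(\tilde y)|\le q\delta_v\|y-\tilde y\| .
\end{equation}

\textit{One round.} For $\lambda\ge0$ consider the following linear equations and tests.
\begin{itemize}
\item Type $0$: $y_{vu}=\tau_{vu}G_v(y)$. There is no test.
\item Type $1$: $y_{vu}=\tau_{vu}\lambda\delta_v$. The test is $G_v(y)\le\lambda\delta_v$.
\item Type $2$: $y_{va}=-y_{vb}=G_v(y)$, and $y_{vu}=-\lambda\delta_v$ for the other $u$. The test is $|G_v(y)|\le\lambda\delta_v$.
\end{itemize}
By \eqref{contr}, the equations have a unique solution $y(\lambda)$, which is affine in $\lambda$. Its slope $\dot y$ satisfies $\|\dot y\|\le\max(1,q\|\dot y\|)$, so $\|\dot y\|\le1$. Thus $G_v(y(\lambda))$ has slope at most $q\delta_v$ in absolute value, and each test is a lower bound on $\lambda$. Take the least $\lambda\ge0$ that passes all tests, and put $y=y(\lambda)$ and $\mu=\|y-y^*\|$.

We claim that
\begin{equation}\label{err}
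|y_{vu}-y^*_{vu}|\le\max(\lambda,q\mu)\,\delta_v
\end{equation}
for every entry. For type $0$, this follows from \eqref{plus} and \eqref{contr}. For types $1$ and $2$, the test and \eqref{between}--\eqref{contr} give $0\le\eta^*_v\le(\lambda+q\mu)\delta_v$. This proves \eqref{err} for the entries set to $\pm\lambda\delta_v$. For the remaining two entries at a node of type $2$, the value $G_v(y)$ is within $\lambda\delta_v$ of $0$ and within $q\mu\delta_v$ of $G_v(y^*)$, so \eqref{between} applies. The claim gives $\mu\le\max(\lambda,q\mu)$, and hence $\mu\le\lambda$.

If $\lambda=0$, we have found $y^*$. Otherwise the test at some node $v$ is tight. Since $|G_v(y)-G_v(y^*)|\le q\lambda\delta_v$, the number $G_v(y^*)$ is nonzero and has the sign of $G_v(y)$. If $v$ has type $1$, it now has type $0$. If it has type $2$, then \eqref{between} excludes one direction, and it now has type $1$.

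\textit{Cost.} There are at most $2N+1$ rounds. In each round we use the numbers $G_v(y)$ as unknowns. The matrix of the resulting system is supported on the tree. By \eqref{dd}, it is strictly diagonally dominant once its columns are scaled by $\delta$. Eliminating leaves therefore solves the system in $O(N)$ operations.
\end{proof}

\section{Numerical results}\label{sec:num}
The following values are exact and can be checked by substitution in \eqref{bal}. Join two latent nodes $u$ and $v$ by an edge of weight $1/2$, and give each three leaves of unit variance. The leaves of $u$ have weights $(0.9,0.1,0.1)$, and $u$ points to the first. Table \ref{tab} treats two choices of weights at $v$.

\begin{table}[h]
\centering
\caption{Two interacting clusters, $n=6$}\label{tab}
\begin{tabular}{lcc}
\toprule
Leaf weights at $v$ & $(0.5,0.2,0.1)$ & $(0.1,0.1,0.1)$\\
\midrule
$x_{uv},\ x_{vu}$ & $0.35,\ 0.175$ & $0.35,\ 0.15$\\
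$\eta_u,\ \eta_v$ & $0.525,\ 0$ & $0.55,\ 0.05$\\
Trace of true common part & $1.13$ & $0.86$\\
Optimal trace & $0.7625$ & $0.49$\\
Optimal rank & $3$ & $5$\\
\bottomrule
\end{tabular}
\end{table}

In the first case the leaf weights at $v$ are dominant, but the node $v$ is not, and its leaves keep their true noise variances. In the second case the weights are non-dominant, but $v$ points to $u$, and all three noise variances change. So the solution cannot be found cluster by cluster.

Unequal variances give new behavior already on a star. Take three leaves, all weights $1/2$, and $s=(10,1,1)$. The center receives the loads $(5,1,1)$ and returns $(1,2,2)$. The last two leaves are outside $S$, and $D^*=\diag(90,0,0)$.

\section{Building a Gaussian Tree of a Given Rank}
We now determine what replaces the alternative ``$1$ or $n-1$'' on a general topology. In this section $N\ge3$, the observed nodes are exactly the leaves, and all $s_i=1$. We assume $n_v\ge3$ for latent $v$, since a latent node of degree two can be suppressed without changing $\Sigma_x$.

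Call a set $Z$ of latent nodes \textit{admissible} if every component of $V\setminus Z$ contains an observed leaf, and no node of $Z$ has exactly one neighbor outside $Z$. Let $e(Z)$ be the number of edges inside $Z$, and let $\iota(Z)$ be the number of nodes of $Z$ all of whose neighbors are in $Z$.

\begin{lem}\label{build}
For every admissible $Z$ there are edge weights for which $S=V\setminus Z$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{build}}]
We construct the weights together with a solution of the balance equations. Put $\eta_v=0$ on $Z$. Edges inside $Z$ get zero loads and arbitrary weights. If a component of $V\setminus Z$ is a single leaf, let it send any positive load.

In any other component $P$, fix an observed leaf. For latent $v\in P$, let $p(v)$ be the neighbor of $v$ in the direction of that leaf. With numbers $B_v>0$ to be specified, put
\[
\eta_v=(n_v-1)B_v,\qquad x_{p(v)v}=2\eta_v,
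\]
and $x_{uv}=B_v$ for $u\ne p(v)$. Then \eqref{eta} holds and $v$ points to $p(v)$. The balance equations at $v$ read
\[
x_{vp(v)}=\rho_{vp(v)}\eta_v,\qquad x_{vu}=\rho_{uv}n_vB_v\quad(u\ne p(v)).
\]
Consider a latent neighbor $u\ne p(v)$. If $u\in P$, take $\rho_{uv}=\sqrt{2/n_v}$ and $\eta_u=B_v/\rho_{uv}$, which determines $B_u$. If $u\in Z$, take $\rho_{uv}=\sqrt{1/n_v}$ and $x_{vu}=B_v/\rho_{uv}$. In either case both balance equations on the edge hold. Working away from the fixed leaf, we obtain all $B_v$ in $P$ up to one common positive factor.

The components and the nodes of $Z$ form a bipartite forest. We can therefore scale the components so that, at each $v\in Z$, all loads arriving from outside $Z$ are equal. There are either none or at least two such loads, so \eqref{eta} gives $\eta_v=0$ as required.

Finally, scale all loads and excesses by one small factor, so that $x_{iv}+\eta_v<1$ for each leaf $i$ with neighbor $v$. Set $\rho_{iv}=x_{iv}$, and define $x_{vi}$ by the balance equation at $v$. Then $0\le x_{vi}<1$. Hence $\eta_i=1-x_{vi}>0$, and the balance equation at $i$ holds. The uniqueness in Theorem \ref{exist} finishes the proof.
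\end{proof}

\begin{thm}\label{ranks}
As the edge weights vary, the rank of the CMTFA solution takes exactly the values
\begin{equation}\label{list}
1+\sum_{v\notin O\cup Z}(n_v-2)+e(Z)-\iota(Z),
\end{equation}
where $Z$ ranges over the admissible sets. For all weights, $D^*$ is positive definite.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{ranks}}]
By Lemma \ref{struct}(e), all leaves are in $S$, so $D^*\succ0$. By parts (b) and (d), $Z=V\setminus S$ is admissible. By Lemma \ref{build}, every admissible set arises. Counting nodes and edges gives
\begin{align*}
n&=2+\sum_{v\notin O}(n_v-2),\\
c(S)&=1+\sum_{v\in Z}(n_v-1)-e(Z),
\end{align*}
and $b(S)=|Z|-\iota(Z)$. Substituting in \eqref{rank} yields \eqref{list}.
\end{proof}

For example, take two adjacent latent nodes carrying $m$ and $n-m$ leaves, with $2\le m\le n-2$. The ranks that occur are exactly $2$, $m$, $n-m$ and $n-1$.

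CMDFA maximizes $\det D$ over the same feasible set. Because Theorem \ref{main} allows arbitrary $s_i$, it also extends the rank alternative of \cite{hwm2} to trees.

\begin{cor}\label{det}
If $D^\circ$ solves CMDFA, then the rank of $\Sigma_x-D^\circ$ is one of the values \eqref{list}.
\end{cor}
\begin{proof}[\textbf{Proof of Corollary \ref{det}}]
Since $\Sigma_x\succ0$, we have $D^\circ\succ0$. By first order optimality, $D^\circ$ maximizes $\sum_iD_{ii}/D^\circ_{ii}$ over the convex feasible set. Its diagonal therefore solves \eqref{prob} with $s_i=(D^\circ_{ii})^{-1/2}$. By Theorem \ref{main}, the dominant set $S$ for these $s_i$ contains all leaves. By Lemma \ref{struct}(b) and (d), $V\setminus S$ is admissible, and the count above applies.
\end{proof}

\section{Conclusion}
On any Gaussian latent tree with scalar nodes, the balance equations determine a set of dominant nodes and a pattern of signs. These give the CMTFA solution in closed form, and the position of the dominant set in the tree gives its rank. The rank $1$ and rank $n-1$ solutions of \cite{hwm} correspond to the two admissible sets of a star. For CMDFA we have obtained only a restriction on the rank, and an explicit solution on general trees remains to be found.

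\end{document}
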